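# The minimax error of VC learning under multi-target poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary replaces an $\eta$ fraction of a training sample in order to cause mistakes on $t$ random test points that it knows in advance. For a class of VC dimension $d$ and a large realizable sample, the best achievable error is known at the two extremes: it is $\Theta(\min\{1,\eta d\})$ for one target and $\Theta(\eta)$ for an indiscriminate attack. We determine the error for every number of targets. It is $\min\{1,\ \eta d,\ \eta+\sqrt{\eta d/t}\}$, up to a factor $O(\sqrt{\log(1/\eta)})$. In particular, the largest fraction of poison that can be tolerated at a small constant error is $\Theta(\min\{1,t/d\})$. Our learner defends itself by simulating further rounds of the attack. If the learner may look at the unlabeled targets, we obtain the rate up to universal constants, for every multiclass problem. Without this access, a logarithmic loss is sometimes necessary for binary labels, and with infinitely many labels the error can stay at the one-target level for all $t$.

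**Contents.** 1 Introduction · 2 Preliminaries · 3 Our Approach · 4 Reduction to a known attack · 5 Guarantee on the replay process · 6 Lower bound for every class · 7 Number of rounds and Proof of the Main Theorem · 8 Transductive learners · 9 Separating inductive from transductive learners · 10 Conclusions

## 1 Introduction

In the PAC model [VC71, Val84], a learner sees $n$ independent examples labeled by an unknown member of a class $\mathcal H$, and it is judged on fresh examples from the same distribution. The optimal expected error is of order $d/n$, where $d$ is the VC dimension of $\mathcal H$ [HLW94]. In *data poisoning*, an adversary replaces an $\eta$ fraction of the examples before the learner sees them.

The damage depends on the adversary's goal. An *indiscriminate* adversary tries to raise the error over the whole distribution. This is the nasty noise model of Bshouty, Eiron and Kushilevitz [BEK02], in which the optimal error for large samples is $\Theta(\eta)$ regardless of the dimension. See [Bla26] for recent work on the optimal constants.

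**Poisoning with One Target.** A *targeted* adversary knows the test point and spends its whole budget on it. Gao, Karbasi and Mahmoody [GKM21] studied PAC learning in this model. Hanneke, Karbasi, Mahmoody, Mehalel and Moran [HKM+22] proved that the optimal realizable error is $\Theta(\min\{1,\eta d\})$, so a $1/d$ fraction of poison already prevents learning. Chornomaz, Koren, Moran and Waknine [CKMW25] showed that the optimal agnostic excess error is $\tilde\Theta(\sqrt{\eta d})$.

**Many Targets and Related Work.** The taxonomy of Barreno et al. [BNS+06] treats targeted and indiscriminate attacks as the ends of a spectrum. Between them is an adversary who has $t$ targets and must attack all of them with one poisoned sample. Such attacks have been examined experimentally [GFH+21], and certificates against them have been computed for given bagging ensembles [CLL+22]. To our knowledge, the best achievable error has remained undetermined away from the two ends. The basic question is whether a learner can force the adversary to pay separately for each target.

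Existing results give two upper bounds for large $n$. One is the single-target bound $O(\eta d)$, which does not improve with $t$. The other is $O(\eta+\frac dt\log\frac td)$, which follows by applying uniform convergence on the targets to an empirical risk minimizer. Both are vacuous when $t\le d$ and $\eta\ge 1/d$.

**Main Result.** We show that, for every VC class and large $n$, the optimal error is

$$\min\Big\{1,\ \eta d,\ \eta+\sqrt{\eta d/t}\Big\}$$

up to a factor $O(\sqrt{\log(1/\eta)})$ (Theorem 2.4). For example, at $t=d$ and $\eta=1/d$ the earlier bounds are constant, while the true error is $\tilde\Theta(1/\sqrt d)$. At constant error there is no logarithmic gap, and the tolerable fraction of poison is $\Theta(\min\{1,t/d\})$. Thus the cost of an attack grows linearly with the number of targets until $t=d$.

A learner that sees the unlabeled targets attains the displayed rate up to universal constants, for any label space (Theorem 2.5). We prove that the two kinds of learner differ in power (Theorem 2.6), and we extend the threshold $\min\{1,t/d\}$ to agnostic learning (Theorem 2.7).

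**Overview of Techniques.** The usual defense trains voters on disjoint parts of the sample [LF21, GKM21, HKM+22]. It limits the number of voters that the adversary can reach, but a voter that has been reached may be wrong on every target. Uniform convergence cannot exclude this when there are fewer than $d$ targets.

We therefore create more targets. By the minimax theorem, we may assume that the learner knows the law of the attack. It draws a plausible clean sample from its posterior, attacks that sample with a new batch of targets, and repeats. After $s$ rounds it fits one hypothesis. This hypothesis is a legitimate response to each of the $s$ attacks, so on each batch it errs at least as often as the best possible response. On the other hand, the batches together contain $st$ points, which is enough for uniform convergence. The sample drifts by $O(\eta)$ per round, and the resulting error is about $s\eta+d/(st)$.

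## 2 Preliminaries

This section defines the model, recalls the known facts that we use, and states the results.

### 2.1 Multi-target risk

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. We write $\mathrm{er}_{\mathcal D}(h)$ for the error probability of $h$ under a distribution $\mathcal D$, and $\mathrm{er}_w(h)$ for its fraction of errors on a sequence $w$. A distribution or sequence is *realizable* if some $h\in\mathcal H$ has error zero on it. Hamming distance is denoted by $d_H$.

**Definition 2.1 (Multi-target risk).** Fix integers $n\ge k\ge1$ and $t\ge1$, and let $\eta=k/n$. An *inductive* learner $A$ maps a sample in $\mathcal Z^n$ to a classifier, possibly at random. Its risk is

$$\mathrm{Risk}_t(A,\mathcal D)=\mathop{\mathbb E}_{S\sim\mathcal D^n,\ Q\sim\mathcal D^t}\Big[\sup_{S'\in\mathcal Z^n:\ d_H(S,S')\le k}\ \mathbb E_A\,\mathrm{er}_Q(A(S'))\Big].$$

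A *transductive* learner also receives the $t$ unlabeled points of $Q$, and its risk is defined in the same way. We write $\mathcal E^{\rm ind}$ and $\mathcal E^{\rm tr}$ for $\inf_A\sup_{\mathcal D}\mathrm{Risk}_t(A,\mathcal D)$, taken over learners of the respective kind and over realizable $\mathcal D$.

The learner may depend on $n$, $k$ and $t$, and it may be improper. Clearly $\mathcal E^{\rm tr}\le\mathcal E^{\rm ind}$. The case $t=1$ is the single-target model.

The error on $Q$ is the average of the errors on its sub-batches of size $t'$, and a supremum of averages is at most the average of the suprema. Hence every inductive learner satisfies

$$\mathrm{Risk}_t(A,\mathcal D)\le \mathrm{Risk}_{t'}(A,\mathcal D)\qquad\text{for }t'\le t.\tag{1}$$

### 2.2 Bounding the risk from leave-one-out error

Points $z_1,\dots,z_d$ are *DS-shattered* if there is a finite nonempty set $F$ of labelings of these points by $\mathcal H$ with the following property: for every $y\in F$ and every $i$, some $y'\in F$ differs from $y$ exactly in coordinate $i$. The DS dimension [DS14] is the largest such $d$. For binary labels it equals the VC dimension.

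**Theorem 2.2 ([HLW94] for binary labels; [DS14, Pab26] in general).** *If $\mathcal H$ has DS dimension $d\ge1$, there are a deterministic predictor $\mathcal P$, invariant to the order of its training sample, and an integer $1\le d_0=O(d)$ such that every realizable sequence $w=((x_i,y_i))_i$ satisfies*

$$\sum_i \mathbf 1[\mathcal P(w_{-i})(x_i)\ne y_i]\le d_0.$$

The next bound is from [HKM+22]. We include the argument because we need it for arbitrary label spaces.

**Lemma 2.3.** *For every $t$, a deterministic inductive learner has risk at most $16\eta d_0$ on all realizable distributions.*

*Proof.* We may assume $\eta\le1/4$. Run $\mathcal P$ on $4k$ disjoint parts of the sample, each of size $m=\lfloor n/(4k)\rfloor$, and take a plurality vote. On clean data, each voter errs at a random point with probability at most $d_0/(m+1)\le4\eta d_0$.

The vote can be wrong only if at least $2k$ voters are wrong, and the adversary changes at most $k$ voters. So a target can be misclassified under some attack only if at least $k$ voters misclassify it on the clean sample. By Markov's inequality, this has probability at most $16\eta d_0$. ∎

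### 2.3 Our Contributions

Let $\mathrm{Log}\,x=\max\{1,\ln x\}$, and define

$$\rho=\min\Big\{1,\ \ \eta d,\ \ \eta+\sqrt{\frac{\eta d}{t}}+\frac dn\Big\}.$$

All statements hold for every $n\ge k\ge 1$ and $t\ge1$ unless restricted explicitly. The letters $c,C$ denote positive universal constants.

**Theorem 2.4 (Main Theorem).** *Every binary class of VC dimension $d\ge2$ satisfies*

$$c\,\rho\ \le\ \mathcal E^{\rm ind}\ \le\ C\min\Big\{1,\ \ \eta d,\ \ \eta+\sqrt{\frac{\eta d}{t}\,\mathrm{Log}\frac{t}{\eta d}}+\frac dn\,\mathrm{Log}\frac nd\Big\}.$$

*The upper bound is attained by a deterministic learner.*

If $t/(\eta d)>\eta^{-3}$, the square-root term is $O(\eta)$. So for large $n$ the two sides differ by a factor of at most $O(\sqrt{\mathrm{Log}(1/\eta)})$.

At constant error the bounds match. For each $\alpha>0$, risk $\alpha$ is attainable when $\eta\le c_\alpha\min\{1,t/d\}$ and $n\ge C_\alpha d$. Every learner has risk at least $c$ when $\eta\ge t/d$.

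**Theorem 2.5.** *Every class of DS dimension $d\ge2$, over any label space, satisfies $c\,\rho\le\mathcal E^{\rm tr}\le C\rho$. The upper bound is attained by a deterministic learner.*

**Theorem 2.6.**

*(a) Let $\mathcal H$ consist of the indicators of subsets of $\mathbb N$ of size at most $d$. Suppose that integers $2\le g\le d$ and $\ell\ge1$ satisfy $(eg)^\ell\le1/\eta$. Then $\mathcal E^{\rm ind}\ge g\eta/128$ for all $t\le \ell d/(g^2\eta)$.*

*(b) For every $d\ge2$ there is a class of DS dimension between $d$ and $2d$ for which $\mathcal E^{\rm ind}\ge\min\{1,\eta d\}/32$, whatever the value of $t$.*

To interpret (a), let $L=\ln(1/\eta)$ be large, $d\ge\sqrt L$, $t=\lfloor d/\eta\rfloor$, and $n$ large. Take $g$ to be a small multiple of $\sqrt{L/\ln L}$ and $\ell=g^2$. Then $\mathcal E^{\rm tr}=\Theta(\eta)$, whereas $\mathcal E^{\rm ind}$ lies between $c\eta\sqrt{L/\ln L}$ and $C\eta\sqrt L$. So the logarithm under the square root in Theorem 2.4 cannot be deleted.

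**Theorem 2.7.** *For every binary class of VC dimension $d\ge1$, there is a randomized inductive learner $A$ such that every distribution $\mathcal D$, realizable or not, satisfies*

$$\mathrm{Risk}_t(A,\mathcal D)\le\inf_{h\in\mathcal H}\mathrm{er}_{\mathcal D}(h)+C\Big(\eta+\Big(\frac{\eta d}{t}\Big)^{1/3}+\sqrt{\frac dn}\Big).$$

### 2.4 Notation

Put $N=n+t$. For a sequence $w$ and a set $B$ of positions, $w_B$ and $w_{-B}$ are the subsequences inside and outside $B$, in their original order. Let $\mathrm{opt}(w)=\min_{h\in\mathcal H}\mathrm{er}_w(h)$.

For a binary class, $\Pi(m)$ is the maximum number of labelings of $m$ points. The Sauer–Shelah lemma gives $\ln\Pi(m)\le d\ln(em/d)$ for $m\ge d$. We also use the standard bound

$$\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_i\mathbf 1[h(x_i)\ne y_i]\le C\sqrt{dm}\tag{2}$$

for any fixed examples and independent uniform signs $\sigma_i$ (see [BBL05]).

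A *soft learner* is a function $f:\mathcal Z^n\times\mathcal X\to[0,1]$. Its error on a batch is

$$\mathrm{er}_Q(f,S')=\frac1t\sum_{(x,y)\in Q}|f(S',x)-y|.$$

Thresholding $f$ at a uniformly random level gives a randomized learner with the same expected error. Thresholding at $1/2$ gives a deterministic learner with at most twice the error.

## 3 Our Approach

We now describe the process behind Theorems 2.4 and 2.7 and outline its analysis. Labels are binary in Sections 3, 4, 5 and 7.

### 3.1 The replay process

A *known attack* is a finitely supported joint law of $(S,Q,S')\in\mathcal Z^n\times\mathcal Z^t\times\mathcal Z^n$ in which the concatenation $W=(S,Q)$ is exchangeable and $d_H(S,S')\le k$ always holds. Its *value* is

$$v=\min_f\ \mathbb E\,\mathrm{er}_Q(f,S'),$$

where the minimum is over soft learners.

The following process alternates between attacking a sample and redrawing the sample from the posterior. The alternation is a two-block Gibbs sampler [TW87], with new positions serving as the targets in each round.

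> **Algorithm 1: Replay**
>
> **Input:** a known attack and an integer $s\ge1$ with $st\le N/2$.
>
> 1. Draw $W^0$ from the law of $W$.
> 2. For $j=1,\dots,s$, using fresh randomness in each step:
>    - Choose $B_j$ uniformly among the $t$-subsets of $[N]\setminus(B_1\cup\dots\cup B_{j-1})$.
>    - Put $S^j=W^{j-1}_{-B_j}$ and $Q^j=W^{j-1}_{B_j}$.
>    - *Attack.* Draw $\tilde S^j$ from the law of $S'$ given $(S,Q)=(S^j,Q^j)$.
>    - *Redraw.* Draw $(W^j_{-B_j},W^j_{B_j})$ from the law of $(S,Q)$ given $S'=\tilde S^j$.
> 3. Put $B=B_1\cup\dots\cup B_s$ and $U=[N]\setminus B$.
> 4. Return an empirical risk minimizer $\hat h\in\mathcal H$ for $W^s_U$, chosen by a fixed rule.

A learner that holds a poisoned sample can enter the process at the redraw step of any round and run it to the end. We show that this is a good response for at least one choice of the round.

### 3.2 Proof Overview

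**Known attacks suffice.** The error of a soft learner is affine in its predictions. Minimax duality and compactness turn a bound on the value of every known attack into one learner that withstands all attacks.

**One hypothesis answers every round.** Exchangeability makes each round a copy of the original attack. Later rounds depend on $Q^j$ only through $\tilde S^j$. So the expected error of $\hat h$ on $Q^j$ is at least $v$ for every $j$.

**The sample moves slowly.** Outside $B_j$, both $W^{j-1}$ and $W^j$ are within distance $k$ of $\tilde S^j$. Consequently the batches consist mostly of examples from $W^0$, and $\hat h$ is nearly optimal on $W^0_U$. Both approximations cost $O(s\eta)$.

**Uniform convergence is paid for once.** The set $B$ consists of $st$ random positions of $W^0$. A single symmetrization bounds the error of $\hat h$ on all of them, so the complexity of $\mathcal H$ is shared among the $s$ batches.

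## 4 Reduction to a known attack

The first lemma removes the assumption that the attack is known. Compactness is used here in the same spirit as in [ADD+24].

**Lemma 4.1.** *Let $\mathcal W$ be either $\mathcal Z^N$ or the set of realizable sequences in $\mathcal Z^N$. Suppose that every known attack with $W\in\mathcal W$ has value at most $\mathbb E\,\mathrm{opt}(W)+\alpha$. Then some soft learner has risk at most $\inf_{h\in\mathcal H}\mathrm{er}_{\mathcal D}(h)+\alpha$ for every $\mathcal D$ with $\mathcal D^N(\mathcal W)=1$.*

*Proof.* For $w\in\mathcal W$ and a permutation $\pi$ of $[N]$, let $S_\pi$ and $Q_\pi$ be the first $n$ and the last $t$ entries of the permuted sequence. A *scenario* $\omega$ consists of such a $w$ together with, for each $\pi$, a sample $S'_\pi$ satisfying $d_H(S_\pi,S'_\pi)\le k$. With $\pi$ uniform, define

$$\Lambda(f,\omega)=\mathbb E_\pi\,\mathrm{er}_{Q_\pi}(f,S'_\pi)-\mathrm{opt}(w).$$

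This is an affine function of finitely many values of $f$.

Consider finitely many scenarios. Any distribution over them, together with a uniform $\pi$, defines a known attack. By assumption, some $f$ then has $\mathbb E_\omega\Lambda(f,\omega)\le\alpha$. Von Neumann's minimax theorem gives a single $f$ with $\Lambda(f,\omega)\le\alpha$ for all of these scenarios.

The sets $\{f:\Lambda(f,\omega)\le\alpha\}$ are therefore closed subsets of the compact space $[0,1]^{\mathcal Z^n\times\mathcal X}$ with the finite intersection property. Let $f$ belong to all of them. Since $S'_\pi$ can be chosen separately for each $\pi$, every $w\in\mathcal W$ satisfies

$$\mathbb E_\pi\sup_{S':\,d_H(S_\pi,S')\le k}\mathrm{er}_{Q_\pi}(f,S')\le\mathrm{opt}(w)+\alpha.$$

Average over $w\sim\mathcal D^N$. The left side becomes the risk of $f$, and $\mathbb E\,\mathrm{opt}(w)\le\inf_h\mathrm{er}_{\mathcal D}(h)$. ∎

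## 5 Guarantee on the replay process

Throughout this section we fix a known attack of value $v$ and run Algorithm 1. We bound the error of $\hat h$ on the batches from below and then from above.

### 5.1 Error in a single round

The next lemma is where exchangeability and the redraw step are used.

**Lemma 5.1.** *For every $j\in[s]$, we have $\mathbb E\,\mathrm{er}_{Q^j}(\hat h)\ge v$.*

*Proof.* The rule for choosing the blocks does not look at the data. We may therefore draw $B_1,\dots,B_s$ first and condition on them.

Suppose that $W^{j-1}$ has the law of $W$. By exchangeability, $(S^j,Q^j)$ has the law of $(S,Q)$. Hence $(S^j,Q^j,\tilde S^j)$ has the law of $(S,Q,S')$. The redrawn pair then has the law of $(S,Q)$, and exchangeability shows that $W^j$ has the law of $W$. By induction this holds in every round. In particular, all conditional laws used by the algorithm are defined almost surely.

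The hypothesis $\hat h$ is computed from $\tilde S^j$ and from randomness drawn afterwards. So it is conditionally independent of $Q^j$ given $\tilde S^j$. Define

$$f(\tilde s,x)=\Pr[\hat h(x)=1\mid\tilde S^j=\tilde s]$$

on the support of $S'$, and define $f$ arbitrarily elsewhere. Then

$$\mathbb E\,\mathrm{er}_{Q^j}(\hat h)=\mathbb E\,\mathrm{er}_{Q^j}(f,\tilde S^j)=\mathbb E\,\mathrm{er}_Q(f,S')\ge v.$$

Averaging over the blocks finishes the proof. ∎

### 5.2 Expected drift of the sample

We next transfer everything to the initial sequence $W^0$.

**Lemma 5.2.** *We have*

$$v\le\mathbb E\,\mathrm{er}_{W^0_B}(\hat h)+4s\eta\qquad\text{and}\qquad\mathbb E\,\mathrm{er}_{W^0_U}(\hat h)\le\mathbb E\,\mathrm{opt}(W)+8s\eta.$$

*Proof.* Let $M_j$ be the set of positions outside $B_j$ at which $W^{j-1}$ and $W^j$ differ. Both $W^{j-1}_{-B_j}$ and $W^j_{-B_j}$ are within distance $k$ of $\tilde S^j$, so $|M_j|\le2k$.

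Since the blocks are disjoint, $Q^j$ can differ from $W^0_{B_j}$ only at positions in $M_1\cup\dots\cup M_{j-1}$. Given the first $j-1$ rounds, each unused position enters $B_j$ with probability

$$\frac{t}{N-(j-1)t}\le\frac{2t}N.$$

The expected fraction of entries in which $Q^j$ and $W^0_{B_j}$ differ is thus at most $4ks/N\le4s\eta$. Averaging Lemma 5.1 over $j$ gives the first inequality.

For the second, $W^s_U$ and $W^0_U$ differ in at most $2ks$ positions, and $|U|\ge N/2$. The errors of any classifier on these two sequences therefore differ by at most $4s\eta$. By the choice of $\hat h$,

$$\mathrm{er}_{W^0_U}(\hat h)\le\mathrm{er}_{W^0_U}(h^0)+8s\eta,$$

where $h^0$ is an empirical risk minimizer for all of $W^0$. The set $U$ is uniform among sets of its size and is independent of $W^0$. Hence $\mathbb E\,\mathrm{er}_{W^0_U}(h^0)=\mathbb E\,\mathrm{opt}(W)$. ∎

### 5.3 Error on the union of the batches

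It remains to compare the errors on $B$ and on $U$. We do so with the ghost-sample argument of [VC71].

**Lemma 5.3.** *If $st\le N/2$, then*

$$v\le\mathbb E\,\mathrm{opt}(W)+12s\eta+C\sqrt{\frac d{st}}.$$

*If moreover $W$ is always realizable, then*

$$v\le20s\eta+\frac{3\ln\Pi(2st)}{st}.$$

*Proof.* After the process ends, draw a uniform subset $G\subseteq U$ of size $st$. Then

$$\mathbb E\,\mathrm{er}_{W^0_G}(\hat h)=\mathbb E\,\mathrm{er}_{W^0_U}(\hat h).\tag{3}$$

The pair $(B,G)$ is a uniform pair of disjoint $st$-subsets of $[N]$, independent of $W^0$. It can be generated by choosing $st$ disjoint pairs of positions and letting a fair coin decide which member of each pair goes to $B$. The suprema below depend only on $(W^0,B,G)$. We bound them conditionally on $W^0$ and on the pairs.

Applying (2) to the first members and to the second members of the pairs gives

$$\mathbb E\sup_{h\in\mathcal H}\big(\mathrm{er}_{W^0_B}(h)-\mathrm{er}_{W^0_G}(h)\big)\le C\sqrt{d/(st)}.$$

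Together with (3) and Lemma 5.2, this proves the first claim.

For the second claim, let

$$X_h=st\,\big(\mathrm{er}_{W^0_B}(h)-2\,\mathrm{er}_{W^0_G}(h)\big).$$

This is a sum of independent contributions, one from each pair. A pair contributes $0$ if $h$ errs on neither member, and $-1$ if it errs on both. Otherwise it contributes $1$ or $-2$ with equal probability. Since $\frac12(\frac32+\frac49)<1$, we have $\mathbb E\,(3/2)^{X_h}\le1$.

There are at most $\Pi(2st)$ distinct variables $X_h$. Jensen's inequality gives

$$\mathbb E\max_hX_h\le\frac{\ln\Pi(2st)}{\ln(3/2)}\le3\ln\Pi(2st).$$

In the realizable case $\mathrm{opt}(W)=0$, so (3) and Lemma 5.2 yield

$$v\le4s\eta+2\cdot8s\eta+\frac{3\ln\Pi(2st)}{st}.\qquad∎$$

## 6 Lower bound for every class

The lower bound uses an adversary that erases the evidence about some of the targets. It extends the shattered-set approach of [HKM+22] by dividing the budget among several targets.

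**Lemma 6.1.** *Every class of DS dimension $d\ge2$ satisfies $\mathcal E^{\rm tr}\ge\rho/88$.*

*Proof.* Let $z_1,\dots,z_d$ be DS-shattered with witness $F$, and draw their labels $(y_1,\dots,y_d)$ uniformly from $F$. We use marginals supported on these points, and we bound the risk averaged over the labels.

To *erase* a set $J\subseteq\{z_2,\dots,z_d\}$, the adversary replaces every example whose point lies in $J$ by $(z_1,y_1)$. It does nothing if this would take more than $k$ replacements. The set $J$ will depend only on the unlabeled targets and will have mass at most $\eta/2$. By Markov's inequality, the erasure succeeds with probability at least $1/2$, given the targets.

Call a target *exposed* if its point is some $z_j$, with $j\ge2$, that does not occur in $S'$. Condition on all unlabeled points. If $z_j$ does not occur in $S'$, the learner's input is determined by $(y_i)_{i\ne j}$. Given these labels, $y_j$ is uniform over at least two values. So the risk is at least half the expected fraction of exposed targets.

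We use three marginals. In each of them, all remaining mass is on $z_1$.

(i) Give $z_2$ mass $\eta/2$ and erase it. The risk is at least $\eta/8$.

(ii) Spread mass $a=\frac12\min\{1,(d-1)/n\}$ evenly over $z_2,\dots,z_d$, and make no attack. Each of these points is absent from the sample with probability at least $1/2$. The risk is at least $a/4\ge\min\{1,d/n\}/16$.

(iii) Spread mass $a=\frac18\min\{1,\eta d,\sqrt{\eta d/t}\}$ evenly over $z_2,\dots,z_d$, and put $q=\lceil at\rceil$. Erase the points of the first $q$ targets that are not at $z_1$, or of all such targets if there are fewer. The erased mass is at most

$$(at+1)\frac{2a}d\le\frac\eta{32}+\frac\eta4\le\frac\eta2.$$

The number $Z$ of targets not at $z_1$ is binomial with mean $\mu=at\le q$. Using $\min\{q,x\}\ge x-x^2/(4q)$, we get

$$\mathbb E\min\{q,Z\}\ge\mu-\frac{\mu+\mu^2}{4q}\ge\frac\mu2.$$

The expected fraction of exposed targets is thus at least $a/4$, and the risk is at least $a/8$.

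Combining the three cases,

$$\rho\le\eta+\min\{1,d/n\}+\min\{1,\eta d,\sqrt{\eta d/t}\}\le(8+16+64)\,\mathcal E^{\rm tr}.\qquad∎$$

## 7 Number of rounds and Proof of the Main Theorem

We now choose the number of rounds so as to balance drift against uniform convergence.

*Proof of Theorem 2.4.* The lower bound follows from Lemma 6.1 and $\mathcal E^{\rm ind}\ge\mathcal E^{\rm tr}$. The upper bound $O(\eta d)$ is Lemma 2.3. For the remaining upper bound, put $u=t/(\eta d)$. We may assume $u\ge1$ and $n\ge2d$, since the bound is trivial otherwise.

For an integer $b$ with $d\le b\le n/2$, let $t'=\min\{t,b\}$ and $s=\lfloor b/t'\rfloor$. Then

$$b/2\le st'\le b\le(n+t')/2\qquad\text{and}\qquad s\le1+b/t.\tag{4}$$

Apply Lemmas 5.3 and 4.1 to realizable sequences with $t'$ targets, and pass to $t$ targets by (1). This gives a soft learner of risk at most

$$20\eta\Big(1+\frac bt\Big)+\frac{6d\ln(2eb/d)}b.$$

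Choose

$$b=\min\big\{\lfloor n/2\rfloor,\ \lceil d\sqrt{u\,\mathrm{Log}\,u}\,\rceil\big\}.$$

Then $\eta b/t\le2\sqrt{\mathrm{Log}(u)/u}$. The last term of the risk bound is $O(\frac dn\mathrm{Log}\frac nd)$ if $b=\lfloor n/2\rfloor$, and it is $O(\sqrt{\mathrm{Log}(u)/u})$ otherwise. Thresholding at $1/2$ makes the learner deterministic and at most doubles its risk. ∎

*Proof of Theorem 2.7.* Again assume $u\ge1$ and $n\ge2d$, and use (4). The first part of Lemma 5.3, Lemma 4.1 with $\mathcal W=\mathcal Z^{n+t'}$, and (1) give a soft learner with excess risk at most

$$12\eta(1+b/t)+C\sqrt{2d/b}.$$

For $b=\min\{\lfloor n/2\rfloor,\lceil du^{2/3}\rceil\}$, this is $O(\eta+u^{-1/3}+\sqrt{d/n})$. Thresholding at a uniformly random level gives the required learner. ∎

## 8 Transductive learners

When the unlabeled targets are available, an explicit learner attains the lower bound of Lemma 6.1. It searches for a labeling of the targets that agrees well with the predictions of subsamples, after $k$ examples of its choice have been discarded. This trimming follows the idea of resilience in robust estimation [SCV18]. We measure agreement by an exponential moment, which avoids a union bound over the discarded sets.

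Fix an integer $1\le m\le n/4$, and let $\lambda=\min\{1,m/(8t)\}$. Let $x_1,\dots,x_t$ be the target points and let $y^*$ be their label vector. For $y\in\mathcal Y^t$ and $T\in\mathcal Z^{2m}$, define

$$\Delta(y,T)=\sum_{i=1}^t\frac1m\sum_{j=m+1}^{2m}\mathbf 1[\mathcal P(T_{<j})(x_i)\ne y_i].$$

Here $T_{<j}$ is the prefix of length $j-1$, and $\mathcal P$ is the predictor of Theorem 2.2, extended arbitrarily to unrealizable inputs. If two labels differ, any prediction disagrees with at least one of them. Hence

$$d_H(y,y')\le\Delta(y,T)+\Delta(y',T).\tag{5}$$

> **Algorithm 2: Trimmed learner**
>
> **Input:** a sample $S'\in\mathcal Z^n$ and points $x_1,\dots,x_t$.
>
> 1. Let $I$ denote a uniform sequence of $2m$ distinct indices from $[n]$. For $y\in\mathcal Y^t$ and $R\subseteq[n]$ with $|R|=k$, define
> $$\Phi(y,R)=\mathbb E_I\Big[\mathbf 1[I\text{ avoids }R]\ e^{\lambda\Delta(y,S'_I)}\Big].$$
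> 2. Find a minimizer $(\hat y,\hat R)$ of $\Phi$ and return $\hat y$.

A minimizer exists because $\Phi$ takes only finitely many values.

### 8.1 Exponential moment of the number of errors

We first analyze a clean subsample. The two martingale steps in the proof are due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23].

**Lemma 8.1.** *If $\mathcal D$ is realizable and $T\sim\mathcal D^{2m}$ is independent of $Q\sim\mathcal D^t$, then*

$$\mathbb E\,e^{\lambda\Delta(y^*,T)}\le e^{8\lambda td_0/m}.$$

*Proof.* For $m<j\le2m$, let $\xi_j$ indicate that $\mathcal P(T_{<j})$ errs on $T_j$, and let $\epsilon_j=\mathrm{er}_{\mathcal D}(\mathcal P(T_{<j}))$.

Condition on the multiset $\{T_1,\dots,T_j\}$ and on $T_{j+1},\dots,T_{2m}$. This determines $\xi_{j+1},\dots,\xi_{2m}$. By Theorem 2.2, the conditional mean of $\xi_j$ is at most $d_0/j\le d_0/m$. Removing the factors one at a time, starting from $j=m+1$, gives

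$$\mathbb E\,e^{\sum_j\xi_j}\le\big(1+(e-1)d_0/m\big)^m\le e^{2d_0}.$$

In the other direction,

$$\mathbb E[e^{-\xi_j}\mid T_{<j}]=1-(1-e^{-1})\epsilon_j\le e^{-\epsilon_j/2},$$

so $\mathbb E\,e^{\sum_j(\epsilon_j/2-\xi_j)}\le1$. The Cauchy–Schwarz inequality combines the two bounds into

$$\mathbb E\,e^{\sum_j\epsilon_j/4}\le e^{d_0}.\tag{6}$$

Given $T$, the variable $\Delta(y^*,T)$ is a sum of $t$ independent $[0,1]$-valued terms, each of mean $\frac1m\sum_j\epsilon_j$. Since $e^\lambda-1\le2\lambda$,

$$\mathbb E[e^{\lambda\Delta(y^*,T)}\mid T]\le\exp\Big(\frac{2\lambda t}m\sum_j\epsilon_j\Big)=\Big(e^{\sum_j\epsilon_j/4}\Big)^{8\lambda t/m}.$$

The exponent $8\lambda t/m$ is at most one, so Jensen's inequality and (6) finish the proof. ∎

### 8.2 Risk of the trimmed learner

The next lemma shows that one random variable, computed from the clean data, controls all attacks at once.

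**Lemma 8.2.** *If $\eta\le1/8$, the risk of Algorithm 2 on any realizable distribution is at most*

$$\frac{16d_0}m+\frac{32\eta m}t+256\eta.$$

*Proof.* Let $\Psi=\mathbb E_I\,e^{\lambda\Delta(y^*,S_I)}$, which depends only on $S$ and $Q$. Fix any $S'$ with $d_H(S,S')\le k$, and let $R^*$ be a set of $k$ positions containing all the changes. A subsample that avoids $R^*$ is clean, so

$$\Phi(\hat y,\hat R)\le\Phi(y^*,R^*)\le\Psi.$$

Let $p$ be the probability that $I$ avoids $\hat R\cup R^*$. At least $n/2$ indices remain at each of the $2m$ draws, so

$$p\ge(1-4\eta)^{2m}\ge e^{-16\eta m}.$$

By (5) and the Cauchy–Schwarz inequality,

$$\begin{aligned}p\,e^{\lambda d_H(\hat y,y^*)/2}&\le\mathbb E_I\Big[\mathbf 1[I\text{ avoids }\hat R\cup R^*]\ e^{\lambda\Delta(\hat y,S'_I)/2}\,e^{\lambda\Delta(y^*,S'_I)/2}\Big]\\&\le\sqrt{\Phi(\hat y,\hat R)\,\Phi(y^*,R^*)}\ \le\ \Psi.\end{aligned}$$

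Therefore, simultaneously for all admissible $S'$,

$$\frac{d_H(\hat y,y^*)}t\le\frac2{\lambda t}\big(\ln\Psi+16\eta m\big).$$

For each fixed $I$, the subsample $S_I$ has law $\mathcal D^{2m}$ and is independent of $Q$. Lemma 8.1 gives $\mathbb E\ln\Psi\le\ln\mathbb E\Psi\le8\lambda td_0/m$. The claim follows from $1/\lambda\le1+8t/m$. ∎

*Proof of Theorem 2.5.* The lower bound is Lemma 6.1. The upper bound is trivial for $\eta>1/8$. Otherwise $n\ge8$, and Lemma 8.2 with

$$m=\min\big\{\lfloor n/4\rfloor,\ \lceil\sqrt{dt/\eta}\,\rceil\big\}$$

gives risk $O(\eta+\sqrt{\eta d/t}+d/n)$. Use this learner or the one from Lemma 2.3, whichever has the smaller bound. ∎

## 9 Separating inductive from transductive learners

Here we prove Theorem 2.6. Both attacks exploit the fact that an inductive learner labels each target without seeing the others. Each attack first constructs a sample $S''$ without regard to the budget. It submits $S''$ if $d_H(S,S'')\le k$, and it submits $S$ otherwise.

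### 9.1 A logarithmic gap for binary labels

The first adversary attacks points that happen to occur unusually often among the targets.

*Proof of Theorem 2.6(a).* Let $r=\lfloor d/g\rfloor$ and $M=\lceil8/(g\eta)\rceil$. Then $r\ge d/(2g)$ and $2\le M\le16/(g\eta)$. Since $\ell rM\ge\ell d/(g^2\eta)$, by (1) it suffices to treat $t=\ell rM$.

Use the uniform marginal on a grid with $rg$ rows and $M$ columns, and divide the rows into $r$ groups of $g$ rows each. Each cell has mass $p=1/(rgM)$, so $tp=\ell/g$. The true concept $h^*$ has one positive cell in each row, chosen uniformly and independently. The *load* of a cell is the number of targets in it.

**The attack.** In each group, the adversary selects a negative cell of maximum load, breaking ties uniformly. It moves the positive label of that row to the selected cell. Call the resulting concept $h'$, and let $S''$ be the sample relabeled by $h'$.

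The concepts $h^*$ and $h'$ disagree on mass $2rp\le\eta/4$. Given $(h^*,Q,h')$, the budget is therefore exceeded with probability at most $1/4$.

**The learner's error in one row.** Let $c_i$ be the positive cell of $h'$ in row $i$. For $y\in\{0,1\}$, let $\nu_i^y$ be the number of targets at $c_i$ whose true label is $y$.

Permuting the columns separately in each row preserves the law of $(h^*,Q,h')$ and leaves all the counts $\nu_i^y$ unchanged. Hence $h'$ is uniform and independent of these counts. The unlabeled training points are independent of $(h^*,Q,h')$, so $(h',S'')$ is also independent of the counts.

Let $\theta_i=\Pr[A(S'')(c_i)=1]$. The expected number of errors at $c_i$ is at least

$$\max\Big\{\big(\theta_i-\tfrac14\big)\mathbb E\nu_i^0,\ \big(1-\theta_i-\tfrac14\big)\mathbb E\nu_i^1\Big\}\ge\tfrac14\min\{\mathbb E\nu_i^0,\mathbb E\nu_i^1\}.\tag{7}$$

**The two expectations.** Given $h^*$ and the loads of its positive cells, the loads of the negative cells are exchangeable. Row $i$ is then selected with probability $1/g$, and so

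$$\mathbb E\nu_i^1=(1-1/g)\,tp\ge\frac{\ell}{2g}.$$

A fixed cell has load at least $\ell$ with probability at least

$$\binom t\ell p^\ell(1-p)^t\ge g^{-\ell}e^{-2\ell/g}\ge(eg)^{-\ell}\ge\eta.$$

Let $Z$ count the negative cells of one group that have load at least $\ell$. The group has $g(M-1)\ge4/\eta$ negative cells, so $\mu=\mathbb EZ\ge1$.

The events counted by $Z$ are pairwise nonpositively correlated, because the load of one cell is stochastically decreasing in the load of another. Thus $\mathbb EZ^2\le\mu+\mu^2$, and $\Pr[Z\ge1]\ge\mu^2/\mathbb EZ^2\ge1/2$. The selected cell therefore has expected load at least $\ell/2$. By symmetry among the rows, $\mathbb E\nu_i^0\ge\ell/(2g)$.

Summing (7) over the $rg$ rows gives at least $r\ell/8$ expected errors. The risk is at least $r\ell/(8t)=1/(8M)\ge g\eta/128$. ∎

### 9.2 A polynomial gap for infinitely many labels

The second construction uses labels that name sets, as in the Cantor classes of [DSBS15, DS14]. One false label can then refer to all the targets at once.

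*Proof of Theorem 2.6(b).* For a family $\mathcal A$ of at most $d$ finite subsets of $\mathbb N$, define

$$h_{\mathcal A}(x)=\{A\in\mathcal A:x\in A\}.$$

Let $\mathcal H$ consist of all these functions.

**The dimension.** The subfamilies of $\{\{1\},\dots,\{d\}\}$ show that the DS dimension is at least $d$. For the upper bound, consider the predictor that collects all sets appearing in the training labels and outputs those that contain the test point. It errs on a held-out example only if some set of $\mathcal A$ contains that example's point and none of the others. So it makes at most $d$ leave-one-out errors.

Under a uniform labeling from a DS witness, each leave-one-out prediction is wrong with probability at least $1/2$. Hence the DS dimension is at most $2d$.

**The distribution.** Put $M=8nt$ and $a=\min\{1,\eta d/4\}$. Fix a set $\Omega\subset\mathbb N$ of size $(d+1)M+\binom{d+1}2t$ and a point $z\notin\Omega$.

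A *design* is a partition of $\Omega$ into *cores* $K_0,\dots,K_d$ of size $M$ and *links* $L_{ij}=L_{ji}$ of size $t$, one for each pair $i\ne j$. It defines the sets

$$A_i=K_i\cup\bigcup_{j\ne i}L_{ij}.$$

Draw a uniform design and an independent uniform index $I\in\{0,\dots,d\}$, and retain only $I$ and $(A_j)_{j\ne I}$. The true family is $\{A_j:j\ne I\}$.

For $j\ne I$, the set $P_j=K_j\cup L_{Ij}$ consists of the points of $A_j$ that lie in no other true set. It is therefore determined by the retained information. Let $\mathcal D$ put mass $1-a$ on $(z,\emptyset)$, and mass $a/d$ uniformly on each $P_j$ with label $\{A_j\}$. This distribution is realizable.

**The attack.** For each $j\ne I$, the adversary redraws $L_{Ij}$ as a uniform $t$-subset of $P_j$ containing all the targets in $P_j$. It sets $K_j=P_j\setminus L_{Ij}$. This completes a design, leaves the true sets unchanged, and determines a new set $A_I$.

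The adversary then replaces each training example other than $(z,\emptyset)$, independently with probability $1/(d+1)$, by a uniform point of $K_I$ with label $\{A_I\}$. Let $S''$ be the result. The expected number of replacements is $an/(d+1)\le k/4$. So the budget is exceeded with probability at most $1/4$, independently of the targets.

**Symmetry.** Condition on the event that the first target point $x_1$ is not $z$, which has probability $a$. Define $J$ by $x_1\in P_J$. Then $(I,J)$ is a uniform ordered pair of distinct indices.

Given $J$ and the retained information, the joint law of $x_1$ and the new links is invariant under permutations within each $P_j$. The links are therefore independent uniform $t$-subsets of the sets $P_j$, and given the links, $x_1$ is uniform in $L_{IJ}$. It follows that the completed design is uniform and independent of $(I,J)$.

Given the design, $I$, $J$ and $x_1$, the entries of $S''$ are i.i.d. Their law is within total variation distance $t/M$ of the law $\bar{\mathcal D}$ that puts mass $1-a$ on $(z,\emptyset)$ and mass $a/(d+1)$ uniformly on each core $K_j$, with label $\{A_j\}$. The law $\bar{\mathcal D}$ depends only on the design. Replacing $S''$ by a sample from $\bar{\mathcal D}^n$ changes any probability by at most $nt/M=1/8$.

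After this replacement, condition on the design, the sample and $x_1$, and suppose that $x_1\in L_{ij}$. The possibilities $(I,J)=(i,j)$ and $(I,J)=(j,i)$ are equally likely, and they give $x_1$ different labels. So every inductive learner errs at $x_1$ with probability at least $1/2$.

The same argument applies to every target. The risk is therefore at least

$$a\Big(\frac12-\frac18-\frac14\Big)\ge\frac{\min\{1,\eta d\}}{32}.\qquad∎$$

## 10 Conclusions

Between the single-target rate $\eta d$ and the indiscriminate rate $\eta$ there is a regime with error of order $\sqrt{\eta d/t}$, up to a logarithmic factor. For every VC class, a learner that never sees the targets can make the cost of a successful attack grow linearly with their number, up to $t=d$. A learner that sees the unlabeled targets attains the rate without logarithms, for every class of finite DS dimension.

Three questions remain. First, we have not determined the exact logarithmic factor for inductive learners. Theorem 2.6(a) shows that some factor is needed, but it does not match Theorem 2.4 everywhere, and we do not know whether the logarithm in the sampling term is necessary. Second, Theorem 2.7 and Lemma 6.1 locate the agnostic threshold at constant excess error, but they do not determine the agnostic rate. Third, our inductive learner comes from duality, and neither learner is claimed to be efficient. It would be interesting to attain these rates with polynomially many calls to an ERM oracle.
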